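# A Sharp $N=o(T^3)$ Frontier for Inference in Wide Panels with Pervasive Factors and a Predetermined Treatment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Ma and Yu (2026) obtain oracle inference on a treatment coefficient under interactive confounding, assuming strict exogeneity and $N=o(T^3)$. This paper shows that when treatment is only predetermined, their growth condition is the exact limit for every estimator. The model has independent units, a known number of pervasive and possibly nonstationary factors, and light-tailed disturbances with bounded but otherwise unrestricted serial dependence. Suppose $N/T\to\infty$ and first-stage errors are $o((NT)^{-1/4})$. Then a uniformly centered and normal estimator with rate $\sqrt{NT}$ exists if and only if $N=o(T^3)$. In that range an explicit estimator is oracle-equivalent. If $N/T^3\to\infty$, even the $\sqrt{NT}$ rate is unattainable. With one factor per equation, known nuisance functions, and $N$ polynomial in $T$, the minimax error is then $\{\log(N/T^3)\}^{1/3+o(1)}/\sqrt{NT}$. With more factors the exponent lies between $1/3$ and $1/2$, and it approaches $1/2$ as their number increases.

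*JEL Codes:* C13, C14, C23

*Keywords:* Feedback; Interactive fixed effects; Minimax lower bound; Predetermined regressors.

## 1 Introduction

Policies often respond to past outcomes, and both may be driven by latent common shocks. This paper asks how large the cross-section can be, relative to the number of periods, before such feedback makes standard inference impossible.

Chen, Ma and Yu (2026), henceforth CMY, estimate two factor spaces on separate folds and project both out of the score. Their estimator is oracle-equivalent under general serial correlation. It requires strict exogeneity, and their Assumption 3(a) implies $N=o(T^3)$. They leave predetermined regressors and weak factors open.

Existing results for predetermined regressors give sufficient conditions for particular estimators. Moon and Weidner (2017) correct the bias of interactive-effects least squares when $N$ and $T$ are proportional. With additive effects, Chudik, Pesaran and Yang (2018) reach $N=o(T^3)$ by a jackknife. Higgins (2021), Juodis and Sarafidis (2022), and Hayakawa and Yamagata (2026) allow short panels, using exogenous covariates, instrument conditions, or a model for the error covariance. On the negative side, Chamberlain (2022) shows that feedback can destroy identification at fixed $T$. Zhu (2019) gives lower bounds for inference with weak factors under strict exogeneity; see also Armstrong, Weidner and Zeleneev (2022). The obstruction found here arises with $T\to\infty$, pervasive factors, and known ranks.

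The paper has three results.

First, oracle inference extends to a predetermined treatment when $T\ll N\ll T^3$. The estimator replaces CMY's projections with a forward and a backward filter. Such filters are familiar when the effects to be removed have known form (Arellano and Bover, 1995; Hayakawa, Qi and Breitung, 2019; Mikusheva, Sølvsten and Jing, 2025). The filters used here apply to arbitrary estimated factor paths.

Second, the upper end of this range cannot be extended. Unless $N/T^3\to0$, no estimator is uniformly centered and normal at rate $\sqrt{NT}$, whatever bounded variance it is allowed. Further folds or higher-order bias corrections therefore cannot help. For factors with squared norm of order $\lambda\le T$, the frontier is $N=T\lambda^2$.

Third, beyond the frontier the minimax error carries a logarithmic penalty whose exponent depends on the number of factors. With known nuisance functions and polynomial growth, the exponent is exactly $1/3$ for one factor and at least $2/5$ for six.

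The lower bounds use the information-percolation method of Polyanskiy and Wu (2020) and Abbe and Boix-Adserà (2020). The one-factor upper bound combines quasi-differencing (Holtz-Eakin, Newey and Rosen, 1988), short-cycle statistics (Mossel, Neeman and Sly, 2015), and a logarithmic potential as in Lai and Wei (1982).

Section 2 gives the model, Section 3 the estimator, and Section 4 the theorems. Section 5 concludes. All proofs are in the appendix.

### Notation

The symbols $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ denote the Euclidean or operator, Frobenius, and nuclear norms, and $\langle A,B\rangle=\operatorname{tr}(A'B)$. The map $\operatorname{tril}$ zeroes all entries above the diagonal. The vector $b_I$ equals $b$ on $I$ and zero elsewhere, and $e_t$ is a coordinate vector. The sub-Gaussian and sub-exponential norms are $\|\cdot\|_{\psi_2}$ and $\|\cdot\|_{\psi_1}$. Positive constants $c,C$ may change between lines.

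## 2 Model and Identification

### 2.1 Model and Target Parameter

We observe $Y_i,D_i\in\mathbb R^T$ for $i=1,\dots,N$, with

$$
Y_i=\theta D_i+G_YC_{Y,i}+\delta_{Y,i}+\varepsilon_i,\qquad
D_i=G_DC_{D,i}+\delta_{D,i}+\nu_i. \tag{1}
$$

The factors $G_Y,G_D\in\mathbb R^{T\times r}$, the loadings, and the vectors $\delta_{Y,i},\delta_{D,i}$ are unknown and nonrandom.

This is CMY's partially linear model after covariate adjustment. Let $\hat g,\hat m$ be auxiliary-sample fits of their treatment and reduced-form functions $g_0,m_0$. Subtract the fits and condition on the auxiliary sample, covariates, and factors. Then (1) holds with $\delta_{D,i}=(g_0-\hat g)(X_i)$ and $\delta_{Y,i}=(m_0-\hat m)(X_i)-\theta\delta_{D,i}$. The covariates thus remain strictly exogenous, and the fits are taken as given.

**Assumption 1 (Predetermined treatment).** The pairs $(\varepsilon_i,\nu_i)$ are independent across units and have mean zero. Moreover, $\mathbb E[\varepsilon_{it}\nu_{is}]=0$ whenever $s\le t$.

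### 2.2 Why Double Projection Fails

Let both factors be constant, let $\varepsilon_{it}$ be white noise with unit variance, and put $\nu_{it}=\varepsilon_{i,t-1}$. CMY's oracle operator $A_0$ is then the demeaning matrix, and $\mathbb E[\nu_i'A_0\varepsilon_i]=-(T-1)/T$. The standardized score has mean of order $\sqrt{N/T}$. This is the bias of Nickell (1981).

### 2.3 A Triangular Moment

Assumption 1 gives $\mathbb E[\varepsilon_i'A\nu_i]=0$ for every lower triangular $A$. Take $A=P'Q$, with $P$ upper triangular and $Q$ lower triangular. When the nuisance functions are known,

$$
\mathbb E[(Y_i-\theta D_i)'AD_i]=(PG_YC_{Y,i})'(QG_DC_{D,i}).
$$

The bias is thus a product of two residual factor signals. We need filters that nearly annihilate the factors while differing from the identity in few directions.

## 3 Estimation

### 3.1 The Double-Filter Estimator

An *elementary filter of depth $m$* is a matrix

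$$
F=I-\sum_j e_{t_j}e_{t_j}'-2\sum_{j\ge2}y_{I_j}z_{I_{j-1}}'. \tag{2}
$$

Here $I_1,I_2,\dots$ partition the periods into at most $m+2$ consecutive intervals, $t_j$ is the last period of $I_j$, and $\|y_{I_j}\|,\|z_{I_j}\|\le1$. Let $\mathcal M_{k,m}$ be the set of products of $k$ such matrices.

To *fit* a filter to a unit vector $b$, let $I_1$ be the shortest initial interval with $\|b_{I_1}\|\ge2^{-m}$. Let $I_j$ be the shortest next interval with $\|b_{I_j}\|\ge2\|b_{I_{j-1}}\|$. When no such interval exists, use all remaining periods. For $j\ge2$, set

$$
z_{I_{j-1}}=\frac{b_{I_{j-1}}}{\|b_{I_{j-1}}\|},\qquad
y_{I_j}=\frac{b_{I_j\setminus\{t_j\}}}{2\|b_{I_{j-1}}\|}.
$$

The filter fitted to unit vectors $b^1,\dots,b^k$ is $F_k\cdots F_1$, where $F_l$ is fitted to the direction of $F_{l-1}\cdots F_1b^l$. If that vector is zero, any elementary filter may be used.

**Algorithm 1.**

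1. Split the units at random into two halves.
2. On one half, stack the histories as rows of $Y$ and $D$. Let $\hat G_D$ contain the top $r$ right singular vectors of $D$, and put $\hat M_D=I-\hat G_D\hat G_D'$.
3. Compute $\tilde\theta=\langle Y,D\hat M_D\rangle/\|D\hat M_D\|_F^2$. Let $\hat G_Y$ contain the top $r$ right singular vectors of $Y-\tilde\theta D$.
4. Let $Q$ be the filter of depth $\lceil\log_2T\rceil$ fitted to the columns of $[\hat G_D,\hat G_Y]$. Construct $P$ in the same way with time reversed. Assign $A_i=P'Q$ to each unit in the other half.
5. Repeat with the halves exchanged, and report

$$
\hat\theta=\frac{\sum_iY_i'A_iD_i}{\sum_iD_i'A_iD_i},\qquad
\hat\sigma^2=\frac{NT\sum_i\{(Y_i-\hat\theta D_i)'A_iD_i\}^2}{(\sum_iD_i'A_iD_i)^2}.
$$

### 3.2 Why $T^3$?

A pervasive factor has norm of order $\sqrt T$. Perturbing it by a vector of norm $T^{-1/2}$ changes the covariance of the data by a bounded matrix, which serial correlation can absorb. Perturbations $a$ and $b$ of the two factors add a multiple of $ab'$ to the outcome–treatment covariance. Its diagonal can mimic a change of order $T^{-2}$ in $\theta$, and $T^{-2}=(NT)^{-1/2}$ when $N=T^3$.

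The larger cross terms $G_Yb'$ and $aG_D'$ would ordinarily reveal the perturbation. But if the outcome factor acts early and the treatment factor acts late, these terms lie above the diagonal, where they cannot be told apart from feedback. The lower bounds build on this observation.

## 4 Theory

### 4.1 Regularity Conditions

Fix $r\ge1$ and a constant $K$ that is sufficiently large given $r$. Throughout,

$$
N\ge T\to\infty,\qquad 1\le\lambda\le T,\qquad 0\le\rho\le(NT)^{-1/4}.
$$

**Assumption 2 (Factors and first-stage errors).** For $e\in\{Y,D\}$:

(a) The eigenvalues of $G_e'G_e/\lambda$ and $N^{-1}\sum_iC_{e,i}C_{e,i}'$ lie in $[1/K,K]$.

(b) $N^{-1}\sum_i\|C_{e,i}\|^4\le K$ and $\sum_i\|\delta_{e,i}\|^2\le NT\rho^2$.

**Assumption 3 (Disturbances).** For all $i$ and $t$:

(a) $\|z'\varepsilon_i\|_{\psi_2}\le K$ and $\|z'\nu_i\|_{\psi_2}\le K$ for every unit vector $z$.

(b) $\|\varepsilon_i'\Gamma\nu_i\|_{\psi_1}\le K\|\Gamma\|_F$ for every lower triangular $\Gamma$.

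(c) $\mathbb E\nu_{it}^2\ge1/K$ and $\mathbb E(\varepsilon_i'\nu_i)^2\ge T/K$.

Pervasive factors correspond to $\lambda=T$. As in CMY, no stationarity is imposed. The tail conditions are stronger than their moment conditions. Under Assumption 1, parts (a) and (b) of Assumption 3 hold for bounded linear images of independent, centered, uniformly sub-Gaussian variables. Part (b) then follows from the Hanson–Wright inequality (Vershynin, 2018).

Let $\mathcal P$ be the class of models satisfying Assumptions 1–3, with $\theta\in\mathbb R$. All stochastic orders are uniform over $\mathcal P$.

### 4.2 Main Inference Results

Call an estimator $\bar\theta$ *centered normal* if there are $\bar\sigma<\infty$ and numbers $\sigma\in(0,\bar\sigma]$, depending on the model and sample size, such that

$$
\sup_{\mathcal P}\sup_z\left|\Pr\{\sqrt{NT}(\bar\theta-\theta)\le\sigma z\}-\Phi(z)\right|\to0.
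$$

**Theorem 1 (Oracle inference).** *Suppose $N/T\to\infty$, $N=o(T\lambda^2)$, and $\rho=o((NT)^{-1/4})$. Then Algorithm 1 satisfies*

$$
\hat\theta-\theta=\frac{\sum_i\varepsilon_i'\nu_i}{\sum_i\|\nu_i\|^2}+o_p\{(NT)^{-1/2}\}.
$$

*It is centered normal with $\sigma^2=NT\sum_i\mathbb E(\varepsilon_i'\nu_i)^2/(\sum_i\mathbb E\|\nu_i\|^2)^2$, and $\hat\sigma/\sigma=1+o_p(1)$.*

The leading term is the error of an oracle that can subtract all factor and nuisance components. The algorithm does not use $K$, $\lambda$, or $\rho$.

**Theorem 2 (Necessity).** *If $\limsup N/(T\lambda^2)>0$, no estimator is centered normal, even when $\rho=0$.*

The models used in the proof have uniformly bounded factors and Gaussian disturbances that are i.i.d. across units. They therefore also satisfy $\mathbb E[\varepsilon_{it}\mid\nu_{i1},\dots,\nu_{it}]=0$. Adding a multiple of $D_i$ to $Y_i$ moves them to any value of $\theta$. The result is thus unrelated to the change in reduced-form rank at $\theta=0$ noted by CMY.

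### 4.3 Rates Beyond the Frontier

Define

$$
\kappa=\log\{e+N/(T\lambda^2)\}.
$$

**Theorem 3 (Lower bound).** *Suppose $\kappa\to\infty$, and let $q\ge1$ be an integer with $6^{q-1}\le r$. For some $c>0$, even when $\rho=0$,*

$$
\liminf\ \inf_{\bar\theta}\ \sup_{\mathcal P}\
\Pr\left\{|\bar\theta-\theta|\ge c\,\frac{\min(\kappa,\sqrt T)^{q/(2q+1)}}{\sqrt{NT}}\right\}\ge\frac13 .
$$

**Theorem 4 (Upper bounds).**

*(a) If $\kappa\le\sqrt T$, there is an estimator with error $O_p(\kappa^{1/2}/\sqrt{NT})$.*

*(b) If $r=1$, $\rho=0$, $\kappa\to\infty$, and $\kappa=T^{o(1)}$, there is an estimator with error $O_p(\kappa^{1/3}\log\kappa/\sqrt{NT})$.*

These estimators are defined in the appendix. They use $\lambda$ and solve nonconvex problems, and no claim is made about their computational cost.

**Corollary 1 (Pervasive factors).** *Let $\lambda=T$, $\rho=0$, and $N/T\to\infty$.*

*(a) A centered normal estimator exists if and only if $N=o(T^3)$.*

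*(b) A uniformly $\sqrt{NT}$-consistent estimator exists if and only if $N=O(T^3)$.*

*(c) If $r=1$, $N/T^3\to\infty$, and $\log N=T^{o(1)}$, the minimax rate is $\{\log(N/T^3)\}^{1/3+o(1)}/\sqrt{NT}$.*

Part (a) combines Theorems 1 and 2. Parts (b) and (c) combine Theorem 4 with Theorem 3 at $q=1$, applied along a subsequence if necessary.

## 5 Conclusion

In wide panels with light-tailed disturbances, oracle inference survives feedback up to CMY's condition $N=o(T^3)$ and no further. Weakening the factors lowers this limit to $N=o(T\lambda^2)$.

The lower bounds use feedback, serial correlation in both disturbances, and factors that are large in only part of the sample. They do not show that $N=o(T^3)$ is necessary under strict exogeneity or stationary factors. Two gaps remain in the rates. For one factor the bounds differ by $\log\kappa$, and for each $r\ge2$ the exact exponent is undetermined.

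## Appendix: Proofs

### A.1 Preliminary Lemmas

Put $\omega=\lambda^{-1/2}+\sqrt{T/N}+\sqrt T\rho$, so that $\lambda^{-1/2}\le\omega\le3$. Folds are random and balanced, and $n\asymp N$ denotes the size of the fold in question.

By Assumption 2(b) and the variance formula for sampling without replacement, all second moments of the loadings on a fold are within $O_p(N^{-1/2})$ of their full-sample values. We condition on the partition.

In the upper-bound proofs, bounds on random quantities hold on events whose probability can be made arbitrarily close to one by enlarging $C$. Conditioning on a fold includes restricting to such an event.

On any fold, let $\mathcal E,V,C_e,\Delta_e$ have rows $\varepsilon_i',\nu_i',C_{e,i}',\delta_{e,i}'$. Let $\Pi_e$ project onto the columns of $C_e$. Then

$$
\|\mathcal E\|+\|V\|\le C\sqrt N,\qquad
\|\Pi_e\mathcal E\|+\|\Pi_eV\|\le C\sqrt T,\qquad
\frac{\|V\|_F^2}{\mathbb E\|V\|_F^2}=1+o_p(1). \tag{3}
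$$

The first bound is the usual net bound, since $x'Vy$ and $x'\mathcal Ey$ are sub-Gaussian for unit $x,y$. The other two follow from second moments and independence across units.

**Lemma A.1 (Filters).** *Every $M\in\mathcal M_{k,m}$ is lower triangular, with $\|M\|\le3^k$ and $\operatorname{rank}(M-I)\le2k(m+2)$. The filter fitted to unit vectors $b^1,\dots,b^k$ lies in $\mathcal M_{k,m}$ and satisfies $\|Mb^l\|\le3^k2^{-m}$ for each $l$.*

*Proof.* The matrices $y_{I_j}z_{I_{j-1}}'$ in (2) lie below the diagonal and occupy disjoint rows and disjoint columns. Hence $\|F\|\le3$ and $\operatorname{rank}(F-I)\le2(m+2)$. The first claim follows by taking products.

In the fitting rule, an interval $I_j$ that meets its threshold has $1\ge\|b_{I_j}\|\ge2^{j-1-m}$. There are therefore at most $m+2$ intervals. Minimality gives $\|y_{I_j}\|\le1$. Substitution gives $Fb=b_{I_1\setminus\{t_1\}}$, which has norm at most $2^{-m}$. Each other factor in the product enlarges norms by at most 3. ∎

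**Lemma A.2 (Residual factor signal).** *The filters in Algorithm 1 satisfy $\|PG_e\|+\|QG_e\|\le C\omega$ for $e\in\{Y,D\}$.*

*Proof.* On the training fold, consider $X=C_eG_e'+R$ with $\|R\|\le C\sqrt N$ and $\|\Pi_eR\|\le C\sqrt N\omega$. Let $\hat M$ project off its top $r$ right singular vectors.

Write $X_1=\Pi_eX$ and $X_2=(I-\Pi_e)R$, so that $X'X=X_1'X_1+X_2'X_2$. Since $X_1$ has rank at most $r$, Weyl's inequality gives $\|X'X\hat M\|\le\|X_2\|^2$. Thus $\|X_1'X_1\hat M\|\le CN$. Expanding $X_1=C_eG_e'+\Pi_eR$ yields

$$
cN\sqrt\lambda\,\|G_e'\hat M\|\le\|G_eC_e'C_eG_e'\hat M\|
\le CN(1+\sqrt\lambda\,\omega+\omega^2).
$$

Hence $\|\hat MG_e\|\le C\omega$. By (3), this applies to $X=D$.

Next consider $\tilde\theta$. We have $D\hat M_D=V\hat M_D+R_D$ with $\|R_D\|_F\le C\sqrt N\omega$. Since $\|V\hat M_D\|_F^2\ge\|V\|_F^2-r\|V\|^2$, its denominator is at least $cNT$. For $U=Y-\theta D$,

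$$
\begin{aligned}
|\langle U,D\hat M_D\rangle|
&\le|\langle U,V\rangle|+r\|U'V\|+\|U\|_F\|R_D\|_F\\
&\le C\{\sqrt{NT}+(\sqrt{N\lambda T}+N)+N\sqrt T\omega\}
\le CN\sqrt T\omega .
\end{aligned}
$$

The first term is bounded through its variance, and the second by (3). Thus $|\tilde\theta-\theta|\le C\omega/\sqrt T$ and $\|(\tilde\theta-\theta)D\|\le C\sqrt N\omega$. The preceding argument therefore applies to $X=Y-\tilde\theta D$.

Finally, Lemma A.1 gives $\|QG_e\|\le C\|\hat MG_e\|+C\sqrt\lambda/T\le C\omega$. The same bound holds for $P$. ∎

For a fold other than the training fold, put $p_i=P(G_YC_{Y,i}+\delta_{Y,i})$ and $q_i=Q(G_DC_{D,i}+\delta_{D,i})$. Define

$$
Z(\vartheta)=\frac1n\sum_iP(Y_i-\vartheta D_i)D_i'Q',\qquad
J=\frac1n\sum_iPD_iD_i'Q'.
$$

Then

$$
Z(\vartheta)=\frac1n\sum_ip_iq_i'+W+(\theta-\vartheta)J, \tag{4}
$$

where $W=n^{-1}\sum_i(P\varepsilon_i\nu_i'Q'+p_i\nu_i'Q'+P\varepsilon_iq_i')$.

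**Lemma A.3 (Evaluation fold).** *Conditional on the training fold:*

*(a) $\sum_i(\|p_i\|^2+\|q_i\|^2)\le CN\omega^2$, $\|J\|\le C$, and $\operatorname{tr}J=n^{-1}\|V\|_F^2+O_p(\sqrt T)$.*

*(b) For lower triangular $\Gamma$, the variable $\langle\Gamma,W\rangle$ has mean zero and variance at most $C\|\Gamma\|_F^2/N$. For $x>0$,*

$$
\Pr\{|\langle\Gamma,W\rangle|>C\|\Gamma\|_F(\sqrt{x/N}+x/N)\}\le6e^{-x}.
$$

*(c) For fixed $k$ and any $m\ge1$,*

$$
\sup_{\Xi,\ M\in\mathcal M_{k,m}}|\langle\Xi(M-I),W\rangle|\le C\sqrt{mT/N},
$$

*where $\Xi$ ranges over diagonal matrices with entries in $\{0,\pm1\}$.*

*Proof.* (a) The first bound follows from Lemma A.2. It also holds for $P(G_DC_{D,i}+\delta_{D,i})$. With (3), this gives $\|DP'\|+\|DQ'\|\le C\sqrt N$, which bounds $\|J\|$.

Lemma A.1 gives $\|P'Q-I\|_*\le C\log T$, so $n^{-1}|\sum_i\nu_i'(P'Q-I)\nu_i|\le C\log T$. By Cauchy–Schwarz, the terms of $\operatorname{tr}J$ involving the mean of $D_i$ are at most $C\sqrt T$.

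(b) We have

$$
n\langle\Gamma,W\rangle=\sum_i\left(\varepsilon_i'P'\Gamma Q\nu_i+p_i'\Gamma Q\nu_i+\varepsilon_i'P'\Gamma q_i\right).
$$

The matrix $P'\Gamma Q$ is lower triangular. The first sum is therefore centered, and Bernstein's inequality applies by Assumption 3(b). By (a), the other two sums are sub-Gaussian with variance proxy $CN\|\Gamma\|_F^2$.

(c) Fix $\Xi$ and the $k$ partitions. The function $f=\langle\Xi(M-I),W\rangle$ is affine in each of the $2k$ vectors $y,z$ separately. Each vector ranges over the unit ball of a norm $\max_j\|y_{I_j}\|$ on $\mathbb R^T$. By symmetry of that ball, moving one vector a distance $\epsilon$ changes $f$ by at most $\epsilon\sup|f|$.

Hence $\sup|f|$ is at most twice the maximum over $1/(4k)$-nets. Counting all choices gives at most $3^T2^{kT}(1+8k)^{2kT}$ lower triangular matrices, each of Frobenius norm at most $C\sqrt m$. Apply (b) with $x=CT$ and a union bound. ∎

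### A.2 Proof of Theorem 1

The rate conditions give $N\omega^2=o(\sqrt{NT})$. On either half, write $A=P'Q$. Then

$$
(Y_i-\theta D_i)'AD_i-\varepsilon_i'\nu_i
=\{\varepsilon_i'(A-I)\nu_i+p_i'Q\nu_i+q_i'P\varepsilon_i\}+p_i'q_i. \tag{5}
$$

Given the other half, the terms in braces are independent and centered. Since $\|A-I\|_F^2\le C\log T$, their variances sum to at most $CN\log T$. Also $\sum_i|p_i'q_i|\le CN\omega^2$. Thus the sum of (5) over units is $o_p(\sqrt{NT})$, and its sum of squares is $o_p(NT)$.

Lemma A.3(a) gives $\sum_iD_i'A_iD_i=\{1+o_p(1)\}\sum_i\|\nu_i\|^2$. This proves the expansion. Assumption 3(b) implies $\mathbb E(\varepsilon_i'\nu_i)^4\le CT^2$. Normality follows from Lyapunov's theorem, Assumption 3(c), and (3).

For the variance estimator,

$$
\sum_i(D_i'AD_i)^2\le\sum_i(\|PD_i\|^4+\|QD_i\|^4)=O_p(NT^2+N^2\omega^4)=O_p(NT^2).
$$

Replacing $\theta$ by $\hat\theta$ therefore changes the scores by terms whose squares sum to $O_p(T)$. By Cauchy–Schwarz, the sum of squared estimated scores is $\sum_i(\varepsilon_i'\nu_i)^2+o_p(NT)$. Chebyshev's inequality completes the proof. ∎

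### A.3 Proofs of Theorems 2 and 3

Symbols introduced in this subsection are local to it.

**Lemma A.4 (Erasure comparison).** *Let $S$ and a finite array of signs $(\zeta_e)$ have any joint law. Observe $X_e=\mu_e\zeta_e+Z_e$, where $0\le\mu_e\le1$ and the $Z_e$ are independent standard normals, independent of $(S,\zeta)$. Then $I(S;X)$ is at most the information about $S$ obtained by revealing each $\zeta_e$ independently with probability $\mu_e^2$.*

*Proof.* This is the comparison of Polyanskiy and Wu (2020). We use the following inequality from their Section 2. If $\zeta'$ is $\zeta$ flipped independently with probability $\alpha$, then $I(S;\zeta')\le(1-2\alpha)^2I(S;\zeta)$.

The magnitude $|X_e|$ is independent of the inputs. Given it, the sign of $X_e$ is such a flip, with $1-2\alpha=\tanh(\mu_e|X_e|)$. Moreover,

$$
\mathbb E\tanh^2(\mu_eX_e)=\mathbb E[\zeta_e\tanh(\mu_eX_e)]
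=\mathbb E\tanh(\mu_e^2+\mu_eZ_e)\le\mu_e^2,
$$

because $\tanh$ is odd and 1-Lipschitz. Hence $I(S;X_e\mid O)\le\mu_e^2I(S;\zeta_e\mid O)$, where $O$ denotes the other outputs. The right side is the conditional information in the erased version of $\zeta_e$. Replace the coordinates one at a time. ∎

**Lemma A.5 (Balanced odd cycles).** *Let $r\ge6^{q-1}$. There are a symmetric $\Psi\in\{\pm1\}^{r\times r}$ with unit diagonal and a law $\pi$ on $\{1,\dots,r\}$ such that, for independent labels $\ell_t\sim\pi$,*

$$
\mathbb E[\Psi_{\ell_1\ell_2}\Psi_{\ell_2\ell_3}\cdots\Psi_{\ell_j\ell_1}]=0
\qquad\text{for all odd }j\text{ with }3\le j\le2q-1.
$$

*Proof.* Fix an odd $j\ge3$ and take $2I_6-\mathbf 1\mathbf 1'$. The expectation is $1$ under a point mass. Under the uniform law it is $6^{-j}(5\cdot2^j-4^j)<0$. Some intermediate law makes it zero.

These expectations multiply under Kronecker products of the matrices and products of the laws. Take the product over the $q-1$ values of $j$, using a single label if $q=1$. Pad with labels of probability zero. ∎

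**Proposition A.1 (Two close mixtures).** *There is an absolute constant $c_0>0$ with the following property. Let $r\ge6^{q-1}$, $1\le m\le\sqrt T$, $0<d\le1/2$, and let $T_0\in[r,T/3]$ be an integer. Put $h=\frac13\sqrt{dm/(NT)}$ and suppose*

$$
r\lambda hTe^m\le c_0. \tag{6}
$$

*Then there are priors on models with $\theta=h$ and $\theta=-h$, each giving probability $1-o(1)$ to $\mathcal P$ with $\rho=0$, whose data distributions satisfy*

$$
\mathrm{TV}\le C\left\{\sqrt{md^{2q+1}}+d+\sqrt{dmT_0/T}\right\}+e^{-N/2}. \tag{7}
$$

*The constant $C$ depends only on $q$.*

*Proof.* **Step 1: factors.** Let $\mathcal T_1$ be the first $T_0$ periods, $\mathcal T_3$ the last $T_0$, and $\mathcal T_2$ the rest. Choose $u,v\in\mathbb R^{T\times r}$ supported on $\mathcal T_1$ and $\mathcal T_3$, respectively, with $u'u=v'v=\lambda I_r$.

Let $S$ be a fair sign and $\theta=Sh$. For $t\in\mathcal T_2$, draw independent fair signs $x_t$ and labels $\ell_t\sim\pi$. Let $a,b\in\mathbb R^{T\times r}$ vanish outside $\mathcal T_2$ and have rows

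$$
a_t=-S\sqrt{2h}\,e^{-m(t/T-1/2)}x_t\Psi e_{\ell_t},\qquad
b_t=\sqrt{2h}\,e^{m(t/T-1/2)}x_te_{\ell_t}.
$$

By (6),

$$
\|a\|_F^2\le2c_0/\lambda,\qquad \|b\|_F^2\le2c_0/\lambda,\qquad h\lambda\le c_0. \tag{8}
$$

Set $G_Y=u+a-2\theta v$ and $G_D=v+b$. For small $c_0$, the eigenvalues of $G_e'G_e/\lambda$ lie in $[1/2,2]$.

Draw the loading pairs i.i.d. centered Gaussian, with identity variances and $\mathbb E[C_{Y,i}C_{D,i}']=I_r/2$. They satisfy Assumption 2 with probability tending to one.

**Step 2: disturbances.** Condition on $(S,x,\ell)$. We first specify a Gaussian law for the data and then show that it arises from (1).

Take auxiliary loadings $C^0_{e,i}$ with the law above, and independent standard normal vectors $\varepsilon_i^0,\nu_i^0$. With $\Omega=I+vv'$, define

$$
D_i=vC^0_{D,i}+\nu_i^0,\qquad
Y_i=uC^0_{Y,i}+\varepsilon_i^0+H\Omega^{-1}D_i, \tag{9}
$$

where

$$
H=\theta I-\theta vb'+\tfrac12\operatorname{tril}(ab').
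$$

Let $\Sigma$ be the covariance of $(Y_i-\theta D_i,D_i)$ under (9), minus the covariance of $(G_YC_{Y,i},G_DC_{D,i})$. Put

$$
R=H-\theta\Omega=-\theta v(v+b)'+\tfrac12\operatorname{tril}(ab').
$$

The blocks of $\Sigma$ are

$$
\begin{aligned}
\Sigma_{\varepsilon\nu}&=\tfrac12uv'+R-\tfrac12G_YG_D'
=-\tfrac12\{ub'+av'+ab'-\operatorname{tril}(ab')\},\\
\Sigma_{\nu\nu}&=I+vv'-G_DG_D',\\
\Sigma_{\varepsilon\varepsilon}&=I+uu'-G_YG_Y'
+\tfrac12(R\Omega^{-1}vu'+uv'\Omega^{-1}R')+R\Omega^{-1}R'.
\end{aligned}
$$

The ordering of the supports makes $\Sigma_{\varepsilon\nu}$ strictly upper triangular. By (8), $\|R\|\le Cc_0$, while $\|G_Y-u\|$ and $\|G_D-v\|$ are at most $C\sqrt{c_0/\lambda}$. Also $\|\Omega^{-1}vu'\|\le1$. Hence $\|\Sigma-I\|\le C\sqrt{c_0}\le1/2$ for small $c_0$.

Draw $(\varepsilon_i,\nu_i)$ i.i.d. $N(0,\Sigma)$, independently of the loadings. Assumptions 1 and 3 hold. In particular, $\mathbb E(\varepsilon_i'\nu_i)^2=\operatorname{tr}(\Sigma_{\varepsilon\varepsilon}\Sigma_{\nu\nu})\ge T/4$. After integrating over the loadings, model (1) has exactly the law (9).

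**Step 3: reduction to a noisy copy of $H$.** Let $X=3\sqrt NH+Z$, where $Z$ has i.i.d. standard normal entries. The law of $(C_Y^0,D)$ in (9) does not depend on $(S,x,\ell)$. The matrix $\tilde D=D\Omega^{-1}$ has independent centered Gaussian rows with covariance at most $I$. Thus $\|\tilde D\|\le3\sqrt N$ with probability at least $1-e^{-N/2}$.

On that event we can generate $Y$ from $X$. Form $C_Y^0u'+\tilde DX'/(3\sqrt N)$ and add independent columns with law $N(0,I_N-\tilde D\tilde D'/(9N))$. It therefore suffices to compare the laws of $X$ given $S=\pm1$.

Remove from $H$ the term $-\theta vb'$ and the diagonal entries on $\mathcal T_1\cup\mathcal T_3$. The removed part has Frobenius norm at most $h\sqrt{2T_0+1}$. Each law of $X$ thus changes by at most $C\sqrt{dmT_0/T}$ in total variation.

On $\mathcal T_2$ the diagonal of $H$ is zero, since $a_t'b_t/2=-\theta$. The only informative entries left are

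$$
X_{ts}=\mu_{ts}\zeta_{ts}+Z_{ts},\qquad
\zeta_{ts}=-Sx_tx_s\Psi_{\ell_t\ell_s},\qquad
\mu_{ts}^2=\frac{dm}{T}e^{-2m|t-s|/T},
$$

for $s<t$ in $\mathcal T_2$.

**Step 4: cycles.** Apply Lemma A.4 and regard the revealed entries as edges of a graph on $\mathcal T_2$. Each edge has probability at most $p=dm/T$. The expected degree of each vertex is at most $2p\sum_{j\ge1}e^{-2mj/T}\le d$.

The expected number of cycles of length $j$ is at most $Td^{j-1}p=md^j$. A cycle longer than $2q$ therefore exists with probability at most $2md^{2q+1}$.

If two distinct cycles of length at most $2q$ share a vertex, their union has at most $4q$ vertices and contains a spanning tree plus two further edges. Summing along the tree, and over the finitely many shapes, bounds this probability by $CTp^2\le Cd^2$.

Outside these two events, all cycles are vertex-disjoint and have length at most $2q$. Given such a graph and $(S,\ell)$, the signs $x$ make the revealed array uniform among arrays with the same product around each cycle. For a cycle of length $j$, this product is $(-S)^j\prod\Psi_{\ell_t\ell_s}$.

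Given $S$, these products are independent across cycles. For even $j$ the product does not involve $S$. For odd $j$ it is a fair sign, by Lemma A.5. The revealed array is therefore independent of $S$.

It follows that the mutual information is at most $(2md^{2q+1}+Cd^2)\log2$. For a fair sign, Pinsker's inequality gives $\mathrm{TV}^2\le2I$. This proves (7). ∎

**Proof of Theorem 2.** Pass to a subsequence on which $N/(T\lambda^2)$ is bounded away from zero. Take $q=m=1$, a small constant $d$, and $T_0=\lfloor dT\rfloor$. The columns of $u$ and $v$ can then be bounded step functions. Condition (6) holds for small $d$, and (7) gives $\mathrm{TV}\le Cd+o(1)$.

Suppose $\bar\theta$ is centered normal. Since $\sqrt{NT}h=\sqrt d/3$, the probabilities of $\{\bar\theta>0\}$ under the two mixtures differ by at least

$$
2\Phi\{\sqrt d/(3\bar\sigma)\}-1-o(1).
$$

This is of order $\sqrt d$, which exceeds $Cd$ for small $d$. That is a contradiction. ∎

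**Proof of Theorem 3.** Take $m=\min(\kappa,\sqrt T)/4$, $d=d_0m^{-1/(2q+1)}$, and $T_0=r$. Condition (6) holds eventually, because

$$
\sqrt m\,e^m\le e^{3\kappa/8}=o\left(\sqrt{N/(T\lambda^2)}\right).
$$

For a small constant $d_0$, the bound (7) is eventually at most $1/4$. The events $\{|\bar\theta-h|<h\}$ and $\{|\bar\theta+h|<h\}$ are disjoint. Under one of the mixtures, the error is therefore at least $h$ with probability at least $3/8$. The priors put mass $o(1)$ outside $\mathcal P$, and $h\asymp m^{q/(2q+1)}/\sqrt{NT}$. ∎

### A.4 Proof of Theorem 4(a)

Compute $P,Q$ on one fold and $Z$ on another. With $m=\lceil\kappa\rceil$, define

$$
\mathcal Q(\vartheta,L)=2^{-m}\|L\|+\sup_{M\in\mathcal M_{4r,m}}|\langle M,Z(\vartheta)-L\rangle|.
$$

Let $(\check\theta,\check L)$ minimize this criterion to within $\sqrt{T/N}$, subject to $\operatorname{rank}L\le2r$.

Since $2^{-m}\le e^{-\kappa/2}\le\lambda\sqrt{T/N}$ and $T\rho^2\le\sqrt{T/N}$, we have

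$$
2^{-m}\omega^2\le C\sqrt{T/N}. \tag{10}
$$

In (4), write $n^{-1}\sum_ip_iq_i'=L_0+n^{-1}P\Delta_Y'\Delta_DQ'$. Then $\operatorname{rank}L_0\le2r$ and $\|L_0\|\le C\omega^2$. The other term has nuclear norm at most $CT\rho^2$. Lemma A.3(b), (c) and (10) give

$$
\mathcal Q(\theta,L_0)+\mathcal Q(\check\theta,\check L)\le C\sqrt{mT/N}.
$$

Let $M$ be the filter fitted to the top $4r$ right singular vectors of $\check L-L_0$. By Lemma A.1,

$$
|\langle M,\check L-L_0\rangle|\le C2^{-m}(\|\check L\|+\|L_0\|).
$$

Consequently,

$$
|\check\theta-\theta|\,|\langle M,J\rangle|
=|\langle M,Z(\check\theta)-Z(\theta)\rangle|\le C\sqrt{mT/N}.
$$

Finally, $\langle M,J\rangle\ge\operatorname{tr}J-\|M-I\|_*\|J\|\ge cT-Cm$, and $m=o(T)$. ∎

### A.5 Proof of Theorem 4(b)

For blocks $l<j<k$, a rank-one matrix satisfies $L_{kj}L_{jl}=\operatorname{tr}(L_{jj})L_{kl}$. This identity yields a moment condition for $\theta$, whose strength depends on the blocks below the diagonal. The next lemma shows that when this moment is weak, the confounding on the diagonal is also small.

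**Lemma A.6.** *Let $x_j,y_j\ge0$ be finite sequences with $(\sum_jx_j)(\sum_jy_j)\le e^{C_1\kappa}$. For $\Lambda\ge1$, put*

$$
S_j=\sum_{l<j<k}\frac{x_ky_l}{k-l-1},\qquad
\mathcal S=\kappa+\sum_j\frac{S_j}{\Lambda+S_j}.
$$

*Then $\sum_j\min(\Lambda,\sqrt{x_jy_j})\le C\Lambda\mathcal S$, where $C$ depends only on $C_1$.*

*Proof.* The claim is trivial if $x=0$. Otherwise rescale so that $\sum_jx_j=1$. Let $V_k=1+\sum_{l\le k}y_l$, with $V_k=1$ for $k\le0$. Telescoping gives

$$
\sum_k\log(1+y_k/V_{k-2})\le\sum_k\log(V_k/V_{k-2})\le C\kappa.
$$

Thus at most $C\kappa$ indices have $y_k>V_{k-2}$. Over the other indices, $\sum_ky_k/V_{k-2}\le C\kappa$.

Let $\mathcal B=\{j:S_j>\Lambda\}$. Then $|\mathcal B|\le2\mathcal S$ and $\sum_{j\notin\mathcal B}S_j\le2\Lambda\mathcal S$. Let $\mathcal B^*$ contain each $k$ for which some nonempty interval $\{l+1,\dots,k-1\}$ has more than half its points in $\mathcal B$. Selecting such intervals greedily from the right gives disjoint intervals that cover $\{k-1:k\in\mathcal B^*\}$. Hence $|\mathcal B^*|\le2|\mathcal B|$.

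For $k\notin\mathcal B^*$, at least half of each such interval lies outside $\mathcal B$. Therefore

$$
\sum_{k\notin\mathcal B^*}x_kV_{k-2}\le1+2\sum_{j\notin\mathcal B}S_j\le5\Lambda\mathcal S.
$$

Indices in $\mathcal B^*$ or with $y_k>V_{k-2}$ contribute at most $C\Lambda\mathcal S$ to the required sum. By Cauchy–Schwarz, the rest contribute at most $C\sqrt{\kappa\Lambda\mathcal S}\le C\Lambda\mathcal S$. ∎

**The estimator.** Put

$$
B=\lceil\kappa^{4/3}\rceil,\qquad w=\lfloor T/B\rfloor,\qquad \eta=\kappa/B,\qquad \Lambda=\log B.
$$

Divide the first $Bw$ periods into $B$ consecutive blocks of length $w$. Subscripts now refer to blocks. Define the seminorm

$$
\|X\|_\#=\sum_j|\operatorname{tr}X_{jj}|+\max_{k>l}\|X_{kl}\|.
$$

Use eight folds, indicated by superscripts.

1. Compute $P,Q$ on fold 1 and $\check\theta$ on fold 2. With $m=\lceil\kappa\rceil$, let $\hat F$ minimize $\|Z^2(\check\theta)F'\|_\#$ over $\mathcal M_{1,m}$.
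2. For $f\ge3$, set $X^f=\sqrt{N/w}\,Z^f(\check\theta)\hat F'$ and $d_j^f=w^{-1}\operatorname{tr}(J^f\hat F')_{jj}$.
3. Retain the blocks with $|\operatorname{tr}X^3_{jj}|\le\Lambda$, and renumber them consecutively.
4. Put $v_{kl}=e^{-\eta(k-l)}/(k-l-1)$. With sums over $l<j<k$, compute

$$
\hat S_j=\sum v_{kl}\langle X^4_{kl},X^5_{kl}\rangle,\quad
\tilde S_j=\sum v_{kl}\langle X^6_{kl},X^7_{kl}\rangle,\quad
\Upsilon_j=\sum v_{kl}\langle X^6_{kl},X^7_{kj}X^8_{jl}\rangle.
$$

5. With $g_j=(\Lambda+|\hat S_j|)^{-1}$, report $\check\theta+\hat\phi/\sqrt{Nw}$, where

$$
\hat\phi=\frac{\sum_j\{(\eta+g_j\tilde S_j)\operatorname{tr}X^8_{jj}-g_j\Upsilon_j\}}{\sum_j(\eta+g_j\tilde S_j)d_j^8}.
$$

Write $\phi=\sqrt{Nw}(\theta-\check\theta)$. Part (a) gives $\phi=O_p(\sqrt{\kappa/B})=o_p(1)$. It remains to bound $\hat\phi-\phi$.

**Step 1: the remaining confounding.** Here $L_0=\sigma_2PG_YG_D'Q'$, where $\sigma_f$ is the average of $C_{Y,i}C_{D,i}$ on fold $f$. Uniformly over $F\in\mathcal M_{1,m}$, the following bounds hold on fold 2.

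- Lemma A.3(b), (c) give $\sum_j|\operatorname{tr}(WF')_{jj}|\le CB\sqrt{w/N}+C\sqrt{mT/N}$.
- For $k>l$, the block $(WF')_{kl}$ uses only columns of $W$ that precede block $k$. Lemma A.3(b) and a net over unit vectors bound its norm by $C\sqrt{T/N}$.
- Part (a) gives $\|(\theta-\check\theta)JF'\|_\#\le C\sqrt{mT/N}$.

Thus $\sqrt{N/w}\sup_F\|(Z^2(\check\theta)-L_0)F'\|_\#\le CB$. For the filter fitted to the direction of $QG_D$, (10) gives $\|L_0F'\|_\#\le2\|L_0F'\|_*\le C\sqrt{T/N}$.

By the choice of $\hat F$ and (10), the matrix $L=\sqrt{N/w}\,L_0\hat F'$ satisfies

$$
\|L\|_\#\le CB,\qquad \|L\|\le C\sqrt B\,2^m\le e^{C\kappa}. \tag{11}
$$

It has rank at most one. Write $L=ab'$ and $\tau_j=\operatorname{tr}L_{jj}=a_j'b_j$.

**Step 2: expansions.** Condition on folds 1 and 2. Write $X^f=L+U^f+R^f$, where

$$
U^f=\sqrt{N/w}\,W^f\hat F',\qquad
R^f=\sqrt{N/w}(\sigma_f-\sigma_2)PG_YG_D'Q'\hat F'+\frac\phi wJ^f\hat F'.
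$$

The pairs $(U^f,R^f)$ are independent across folds. By Lemma A.3(b), the entries of $U^f$ on and below the diagonal have mean zero and covariance operator at most $C/w$. Its tail bound and a net give $\max_{k>l}\|U^f_{kl}\|\le C$.

Since $\sigma_f-\sigma_2=O_p(N^{-1/2})$, the first term of $R^f$ has nuclear norm at most $Cw^{-1/2}$. Every block of $R^f$ has Frobenius norm at most $Cw^{-1/2}$.

The matrix $J^f\hat F'-V'V/n$ has bounded norm and rank $O(\log T+m)=o(w)$. Assumption 3 and Chebyshev's inequality, with a union bound over blocks, therefore give $c\le d_j^f\le C$ for all $j$.

Write $\doteq$ for equality up to $O_p(B^Cw^{-1/2})$, uniformly over block indices. Because $\kappa=T^{o(1)}$, such errors are smaller than every fixed negative power of $B$. For $l<j<k$ and $f\ne f'$,

$$
\begin{aligned}
\operatorname{tr}X^f_{jj}&\doteq\tau_j+\phi d_j^f+\operatorname{tr}U^f_{jj},\\
\langle X^f_{kl},X^{f'}_{kl}\rangle&\doteq\|a_k\|^2\|b_l\|^2+\langle U^f_{kl},U^{f'}_{kl}\rangle,\\
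\langle X^6_{kl},X^7_{kj}X^8_{jl}\rangle&\doteq\tau_j\|a_k\|^2\|b_l\|^2+\langle U^6_{kl},U^7_{kj}U^8_{jl}\rangle.
\end{aligned}\tag{12}
$$

To verify the last two lines, expand the products. A term containing an $R$ but no $U$ is at most $CB^2w^{-1/2}$, by (11). A term containing both a $U$ and a factor of another kind has the form $\langle\Gamma,U^f\rangle$. Here $\Gamma$ is lower triangular, depends only on other folds, and satisfies $\|\Gamma\|_F\le CB^2$. Its conditional variance is at most $CB^4/w$. A union bound proves (12).

**Step 3: selection and weights.** By (11) and (12), $\sum_j|\operatorname{tr}X^3_{jj}|=O_p(B)$. Since $\Lambda\to\infty$, at least $B/2$ blocks are retained with probability tending to one. Lemma A.3(b) gives $\max_j|\operatorname{tr}U^3_{jj}|\le C\sqrt\Lambda$. Hence $|\tau_j|\le2\Lambda$ on retained blocks.

Condition also on fold 3 and use the new numbering. Define

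$$
S_j=\sum_{l<j<k}v_{kl}\|a_k\|^2\|b_l\|^2,\qquad
\mathcal S=\kappa+\sum_j\frac{S_j}{\Lambda+S_j}.
$$

Apply Lemma A.6 with $x_k=e^{-\eta k}\|a_k\|^2$ and $y_l=e^{\eta l}\|b_l\|^2$. Its hypothesis follows from (11) and $\eta B=\kappa$. We obtain

$$
\sum_j|\tau_j|\le C\Lambda\mathcal S. \tag{13}
$$

For each $j$, we have $\sum_{l<j<k}v_{kl}^2\le C\Lambda$. The matrix with blocks $v_{kl}U^4_{kl}$ for $l<j<k$ thus has squared Frobenius norm at most $Cw\Lambda$. Applying Lemma A.3(b) on fold 5 with $x=2\Lambda$ gives $\max_j|\hat S_j-S_j|\le C\Lambda$. Therefore $g_j\asymp(\Lambda+S_j)^{-1}$ uniformly in $j$.

**Step 4: the ratio.** Condition on folds 1–5. Put $\xi_j=\operatorname{tr}U^8_{jj}$ and

$$
\zeta_j=\sum_{l<j<k}v_{kl}\langle U^6_{kl},U^7_{kl}\rangle,\qquad
\chi_j=\sum_{l<j<k}v_{kl}\langle U^6_{kl},U^7_{kj}U^8_{jl}\rangle.
$$

A multilinear form in $s$ of the independent arrays $U^f$ has second moment at most $(C/w)^s$ times its sum of squared coefficients. Each trace, pair product, and triple product above contains $w$, $w^2$, and $w^3$ monomials, respectively. Different block indices give different monomials. Hence, for any fixed vector $u$,

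$$
\mathbb E(u'\xi)^2\le C\|u\|^2,\qquad
\mathbb E\zeta_j^2\le C\Lambda,\qquad
\mathbb E(u'\chi)^2\le C\Lambda\|u\|^2.
$$

By Cauchy–Schwarz, we also have

$$
\mathbb E(u'\zeta)^2\le C\sum_{k\ge l+2}v_{kl}^2\Big(\sum_{l<j<k}u_j\Big)^2
\le C\|u\|^2\sum_{s\ge2}e^{-2\eta s}\le\frac{C\|u\|^2}{\eta}.
$$

By (12), $\tilde S_j\doteq S_j+\zeta_j$ and $\Upsilon_j\doteq\tau_jS_j+\chi_j$. Since $d^8$ is independent of $\zeta$, the denominator of $\hat\phi$ is at least

$$
c\,\mathcal S-O_p(\sqrt{B/\eta})=c\,\mathcal S-O_p(\kappa^{5/6}).
$$

This exceeds $c\,\mathcal S/2$ with probability tending to one.

In the numerator of $\hat\phi-\phi$, the terms $g_j\tau_jS_j$ cancel. Up to the errors in (12), what remains is

$$
\eta\sum_j\tau_j+\sum_j(\eta+g_jS_j+g_j\zeta_j)\xi_j+\sum_jg_j\tau_j\zeta_j-\sum_jg_j\chi_j .
$$

The first term is at most $C\eta\Lambda\mathcal S$ in absolute value, by (13). The second is $O_p(\sqrt B)$, because $\xi$ is independent of $\zeta$. For the third, $|g_j\tau_j|\le|\tau_j|/\Lambda\le2$ and (13) give $\sum_jg_j^2\tau_j^2\le C\mathcal S$. That term is therefore $O_p(\sqrt{\mathcal S/\eta})$. The fourth is $O_p(\sqrt B)$.

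Since $\mathcal S\ge\kappa$,

$$
\hat\phi-\phi=O_p(\eta\Lambda+\sqrt B/\kappa)=O_p(\kappa^{-1/3}\log\kappa).
$$

Dividing by $\sqrt{Nw}\asymp\kappa^{-2/3}\sqrt{NT}$ proves the theorem. ∎
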